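\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bbE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title[Vector trifferent codes of length three]{An energy form of the
Ruzsa--Szemer\'edi theorem for vector trifferent codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S^{d-1}$ be the unit sphere of $\mathbb R^d$, and let
$C\subset (S^{d-1})^3$ be a vector trifferent code of length three, so that any
three of its words have mutually orthogonal symbols in some coordinate.  When
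all symbols belong to one orthonormal basis, the Ruzsa--Szemer\'edi theorem says
that only $o(d^3)$ pairs of words share a symbol, or equivalently that
$|C|=o(d^2)$.  We prove that, for arbitrary symbols,
\[
        \sum_{i=1}^3\sum_{x,y\in C}|\ip{x_i}{y_i}|^p=o(d^3)
\]
for every fixed $p>2$, and that this fails for every $0<p<2$.  It follows that
$|C|=o(d^2)$ whenever the symbols of one coordinate lie in $O(d)$ spherical caps
of a fixed radius less than $\pi/2$.  If the orthogonality graph of one
coordinate has a coloring with $O(d)$ colors, we obtain
$|C|\le d^2\,2^{-(1-o(1))\log^*d}$.  The endpoint $p=2$, which amounts to
$|C|=o(d^2)$ with no extra hypothesis, is left open.
\end{abstract}

\maketitle

\section{Introduction}

A code over a $d$-letter alphabet is trifferent, or $3$-hash, if any three of
its words show three different letters in some position.  For $d=3$ and length
$n$, Elias's bound on the size of such a code is $2(3/2)^n$ \cite{Elias}.  The
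base $3/2$ has only recently been lowered \cite{GDLD}.  In the opposite regime,
where the length is fixed and the alphabet grows, length three is already
difficult.  Shangguan and Ge \cite{SG} showed that the largest trifferent code
$C\subset[d]^3$ satisfies
\[
        d^{2-o(1)}\le |C|=o(d^2).
\]
The lower bound comes from Behrend's progression-free sets \cite{Behrend}, and
the upper bound is a form of the $(6,3)$-theorem of Ruzsa and Szemer\'edi
\cite{RS}.  The best quantitative version known to us is
$|C|\le d^2\,2^{-\Omega(\log^*d)}$, which follows from Fox's proof of the removal
lemma \cite{Fox}.  Here $\log^*d$ is the number of applications of $\log_2$
needed to bring $d$ down to at most $1$.

Bhandari and Khetan \cite{BK} replaced letters by unit vectors and distinctness
by orthogonality.  A set $C\subset(S^{d-1})^n$ is \emph{vector trifferent} if any
three distinct words $x,y,z\in C$ admit an index $i$ with $x_i,y_i,z_i$ pairwise
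orthogonal.  Classical codes are those whose symbols are standard basis vectors.
Results about them do not transfer directly, because for $d\ge3$ the
orthogonality graph of $S^{d-1}$ has no coloring with $d$ colors.  Nevertheless,
Elias's bound survives on $S^2$ \cite{BK}.  Della Fiore \cite{DF} sharpened it to
$(1+o(1))(3/2)^n$ by estimating an energy of the code, from above by coloring
circles and from below by the Welch bound.

We ask what becomes of the Ruzsa--Szemer\'edi theorem under the same change of
alphabet.  For $C\subset(S^{d-1})^3$ and $p>0$, define the energy
\[
        E_p(C):=\sum_{i=1}^3\sum_{x,y\in C}|\ip{x_i}{y_i}|^p .
\]
For a classical code, $E_p(C)$ counts coincidences of letters.  It does not
depend on $p$ and is at least $3|C|^2/d$, and the statement $|C|=o(d^2)$ is
equivalent to $E_p(C)=o(d^3)$.  For vector codes the exponent matters, and we
locate its threshold.

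\begin{theorem}\label{thm:main}
Fix $p>2$.  Then, as $d\to\infty$,
\[
        E_p(C)=o(d^3)
\]
uniformly over all vector trifferent codes $C\subset(S^{d-1})^3$.  For fixed
$0<p<2$, there are such codes with $E_p(C)\ge d^{3+(2-p)/4-o(1)}$.
\end{theorem}

The first assertion contains the classical theorem.  It bounds the size of a
vector code as soon as a single coordinate is mildly clustered.

\begin{corollary}\label{cor:caps}
Fix $\eps>0$ and $\Lambda\ge1$.  Let $C\subset(S^{d-1})^3$ be vector trifferent.
Suppose there are at most $\Lambda d$ unit vectors $e_j$ such that every $x\in C$
satisfies $|\ip{x_3}{e_j}|\ge\eps$ for some $j$.  Then $|C|=o(d^2)$.
\end{corollary}

For $\eps<1/\sqrt2$ the caps in this statement are far from being color classes.
The orthogonality graph of each of them has chromatic number exponential in $d$
\cite{Raigorodskii}.  When one coordinate does have an economical coloring, we
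get a bound of the same form as Fox's, with an explicit constant, while the other
two coordinates remain arbitrary.

\begin{theorem}\label{thm:color}
Let $C\subset(S^{d-1})^3$ be vector trifferent and let $q\ge d$.  Suppose that
$C$ can be split into at most $q$ classes so that no two words of a class have
orthogonal third symbols.  Then
\[
        |C|\le qd\,2^{-(1-o(1))\log^*d},
\]
where the term $o(1)$ depends only on $d$ and tends to zero as $d\to\infty$.
\end{theorem}

For example, if $d=2^m$ and the third symbols are tensor products of $m$ planar
vectors, the two-coloring of the circle from \cite{DF} gives $q=d$.

We do not settle the endpoint $p=2$.  By Remark~\ref{rem:endpoint} below, it is
equivalent to the bound $|C|=o(d^2)$ for all vector trifferent codes of length
three.

The idea of the proofs is as follows.  A classical code is a set of triangles in
a tripartite graph, and the usual argument partitions the three vertex classes.
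A vector code has no such graph.  We instead cut the code into blocks according
to the third coordinate, and record the first two coordinates of each block in
two positive semidefinite matrices.  Only the set of blocks is ever partitioned,
so the matrices need not commute.  As long as the partition is not too large,
trifference produces a refinement that lowers a von Neumann entropy by almost two
bits.  Since this entropy has little room to decrease, Theorem~\ref{thm:color}
follows.  For Theorem~\ref{thm:main}, we show that many vectors in a cap contain
a sizeable subset that behaves like a color class, up to an error of small
operator norm.

The use of entropy as a potential is due to Fox \cite{Fox}.  The refinement is a
Euclidean version of the weak regularity lemma of Frieze and Kannan \cite{FK}.
The treatment of caps uses the pigeonhole principle over spectral scales familiar
from strong regularity lemmas \cite{AFKS,Szegedy}.

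\section{An orthogonality relation}

Call $C\subset(S^{d-1})^3$ \emph{reduced} if, for all $x,y,z\in C$,
\begin{equation}\label{eq:reduced}
        \ip{x_1}{y_1}\ip{x_2}{z_2}\ip{y_3}{z_3}=0
        \qquad\text{unless }x=y=z.
\end{equation}
The cases in which exactly two of $x,y,z$ coincide say that two distinct words
are non-orthogonal in at most one coordinate.  Renaming $x,y,z$ shows that the
condition is symmetric in the three coordinates.  As in the discrete case
\cite{SG}, it holds after a few words are discarded.

\begin{lemma}\label{lem:reduce}
Every reduced code is vector trifferent.  Every vector trifferent code
$C\subset(S^{d-1})^3$ becomes reduced after the deletion of at most $3d$ words.
\end{lemma}

\begin{proof}
Suppose that three distinct words of a reduced code contain a non-orthogonal pair
in each coordinate.  No pair can serve two coordinates, so the three pairs are
different.  This contradicts \eqref{eq:reduced}.

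Now let $C$ be vector trifferent; we may assume $|C|\ge3$.  Delete every word $x$
for which there is an $i$ with $x_i\perp z_i$ for all $z\in C\setminus\{x\}$.
Each $i$ accounts for at most $d$ words.  If distinct words $x,y$ are
non-orthogonal in two coordinates, then every triple containing them is separated
in the remaining coordinate, so $x$ has been deleted.  Hence the surviving words
satisfy \eqref{eq:reduced} when exactly two of $x,y,z$ coincide.  For distinct
$x,y,z$, it follows from trifference.
\end{proof}

Let $C$ be reduced and let $i\ne k$.  The vectors $x_i\otimes x_k$, $x\in C$, are
orthonormal, so $|C|\le d^2$.  For unit vectors $u,v$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
        \sum_{x\in C}\ip{u}{x_i}^2\ip{v}{x_k}^2\le1 .
\end{equation}
Letting $v$ run through an orthonormal basis, we get
\begin{equation}\label{eq:frame}
        \sum_{x\in C}\ip{u}{x_i}^2\le d .
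\end{equation}

\begin{remark}\label{rem:endpoint}
Let $C$ be vector trifferent and let $C'$ be the reduced code given by
Lemma~\ref{lem:reduce}.  For $p\ge2$, by \eqref{eq:frame}, the pairs involving a
deleted word contribute at most $9d^2+6d^2$ in each coordinate.  Thus
\begin{equation}\label{eq:deleted}
        E_p(C)\le E_p(C')+45d^2 .
\end{equation}
Together with \eqref{eq:frame} and the Welch bound \cite[Lemma~2]{DF}, this gives
\[
        3|C|^2/d\le E_2(C)\le 3d|C|+45d^2 .
\]
So $E_2(C)=o(d^3)$ if and only if $|C|=o(d^2)$.
\end{remark}

For real square matrices we write $\ip FG=\Tr(F^{\mathsf T}G)$,
$\|F\|^2=\ip FF$ and $F[u]=\ip{u}{Fu}$.  The next inequality plays the role of a
counting lemma, and will be used twice.

\begin{lemma}\label{lem:count}
Let $X$ be a reduced code.  Let $F_l,G_l$ be finitely many $d\times d$ matrices,
and suppose that $\sum_l\ip{F_l}{Y}^2\le\beta\|Y\|^2$ for every matrix $Y$.  Then
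\[
        \Bigl(\sum_{x\in X}\sum_l F_l[x_1]\,G_l[x_2]\Bigr)^2
        \le \beta\,|X|\sum_l\|G_l\|^2 .
\]
\end{lemma}

\begin{proof}
Put $N=\sum_lF_l\otimes G_l$.  The inner sum equals $N[x_1\otimes x_2]$.  These
numbers are diagonal entries of $N$ in an orthonormal basis, so the left-hand
side is at most $|X|\,\|N\|^2$.  Passing to the adjoint map, the hypothesis says
that $\|\sum_lc_lF_l\|^2\le\beta\sum_lc_l^2$ for all real $c_l$.  Therefore
\[
        \|N\|^2=\sum_{a,b=1}^d\Bigl\|\sum_l(G_l)_{ab}F_l\Bigr\|^2
        \le\beta\sum_l\|G_l\|^2 . \qedhere
\]
\end{proof}

\section{A removal estimate for matrices}

We begin with the refinement step.  Averages over finite sets are uniform unless
another distribution is indicated.

\begin{lemma}\label{lem:weak}
Let $v_j$, $j\in S$, be finitely many vectors of norm at most $1$ in a Euclidean
space, and let $Z\ge1$.  There is a partition of $S$ into at most
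$(1+6\sqrt Z)^{2Z}$ parts with the following property.  If $v_j'$ is the mean of
the vectors in the part containing $j$, then
\[
        \bbE_{j\in S}\ip{v_j-v_j'}{w}^2\le\frac{\|w\|^2}{Z}
        \qquad\text{for every }w .
\]
\end{lemma}

\begin{proof}
The operator $\bbE_j\,v_jv_j^{\mathsf T}$ has trace at most $1$.  Hence its
eigenvectors with eigenvalue greater than $1/(2Z)$ span a space $U$ of dimension
at most $2Z$.  By the usual volume argument, the unit ball of $U$ is covered by at
most $(1+2/\varrho)^{2Z}$ balls of radius $\varrho$.  Take
$\varrho=1/(2\sqrt{2Z})$, so that $2/\varrho\le6\sqrt Z$, and assign each $j$ to a
ball containing the projection of $v_j$ on $U$.  This defines the partition.

For $w\in U$ we have $\ip{v_j-v_j'}{w}^2\le\|w\|^2/(2Z)$ for every $j$.  For
$w\perp U$, subtracting conditional means does not increase the second moment, so
\[
        \bbE_j\ip{v_j-v_j'}{w}^2\le\bbE_j\ip{v_j}{w}^2\le\frac{\|w\|^2}{2Z}.
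\]
For general $w$, combine the two cases using $(a+b)^2\le2a^2+2b^2$.
\end{proof}

We need one fact about density matrices, that is, positive semidefinite matrices
of trace one.  Write
\[
        H(\rho)=-\Tr(\rho\log_2\rho),\qquad
        D(\rho\|\sigma)=\Tr\bigl(\rho(\log_2\rho-\log_2\sigma)\bigr),
\]
and let $H_2$ be the binary entropy function.  Relative entropy does not increase
under measurements \cite{Lindblad}.  So if $P$ is an orthogonal projection,
$\alpha=\Tr(P\rho)$ and $a=\Tr(P\sigma)$, then
\begin{equation}\label{eq:monotone}
        D(\rho\|\sigma)
        \ge\alpha\log_2\frac\alpha a+(1-\alpha)\log_2\frac{1-\alpha}{1-a}
        \ge\alpha\log_2\frac1a-H_2(\alpha).
\end{equation}
For $0<\gamma\le1/10$, put
\[
        \phi(\gamma):=(1-\gamma)\log_2\frac2{1+\gamma}-H_2(\gamma).
\]
This function is positive, and it tends to $1$ as $\gamma\to0$.

Now let $T$ be a nonempty reduced code, partitioned into \emph{blocks}
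$T_1,\ldots,T_t$ of the same size $r$.  Define
\begin{equation}\label{eq:blocks}
        A_j:=\frac dr\sum_{y\in T_j}y_1y_1^{\mathsf T},\qquad
        B_j:=\frac dr\sum_{z\in T_j}z_2z_2^{\mathsf T},\qquad
        \Delta:=\bbE_{x\in T}\,\bbE_{j\in[t]}\,A_j[x_1]\,B_j[x_2].
\end{equation}
The matrices $A_j$ and $B_j$ are positive semidefinite and have trace $d$.  The
number $\Delta$ is positive, and it takes the place of the triangle density.

\begin{lemma}\label{lem:removal}
Let $K,L\ge1$.  Suppose that $|T|\ge d^2/K$ and that all eigenvalues of all $A_j$
and $B_j$ are at most $L$.  Then, for $0<\gamma\le1/10$ and
$Z_0=9KL^2\gamma^{-6}$,
\[
        \log^*\frac1\Delta\le\frac{\log_2L}{\phi(\gamma)}+\log^*(4Z_0^2).
\]
In particular, $\Delta\ge\delta(K,L)$, where $\delta(K,L)>0$ depends only on $K$
and $L$.
\end{lemma}

\begin{proof}
Put $\theta=\gamma^3/3$, so that $Z_0=KL^2/\theta^2$.  For a partition $\pi$ of
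$[t]$, let $A_j^\pi$ and $B_j^\pi$ be the averages of the matrices
\eqref{eq:blocks} over the part containing $j$.  Set
\[
        \Phi(\pi):=\bbE_j\bigl[H(A_j^\pi/d)+H(B_j^\pi/d)\bigr],
        \qquad Z(\pi):=Z_0\,|\pi|,
\]
where $|\pi|$ is the number of parts.  These density matrices have eigenvalues at
most $L/d$, so
\begin{equation}\label{eq:range}
        2\log_2d-2\log_2L\le\Phi(\pi)\le2\log_2d .
\end{equation}
We claim that if $Z(\pi)\le1/\Delta$, then $\pi$ has a refinement $\pi'$ with
\begin{equation}\label{eq:step}
        Z(\pi')\le2^{Z(\pi)^2},\qquad \Phi(\pi')\le\Phi(\pi)-2\phi(\gamma).
\end{equation}

Write $m=|\pi|$ and $Z=Z(\pi)$.  We have $\|A_j\|^2,\|B_j\|^2\le Ld$.  Obtain
$\pi'$ by applying Lemma~\ref{lem:weak} to the vectors $A_j/\sqrt{Ld}$ inside each
part of $\pi$.  Since $Z\ge16$,
\[
        Z(\pi')\le Z(1+6\sqrt Z)^{2Z}\le2^{Z^2}.
\]
Abbreviate $A_j'=A_j^{\pi'}$ and $\widetilde A_j=A_j-A_j'$, and likewise for $B$.
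For a part $S$ of $\pi$, let $w_S=|S|/t$ and $T_S=\bigcup_{j\in S}T_j$.  Let $\mu$
be the following distribution on pairs $(x,j)$: choose $S$ with probability $w_S$,
and then choose $x\in T_S$ and $j\in S$ independently and uniformly.

We first show that $A_j'[x_1]B_j'[x_2]$ is small on average under $\mu$.  The
parts with $w_S<\theta/(mL^2)$ have total weight at most $\theta/L^2$, and
$A_j[x_1]B_j[x_2]\le L^2$ everywhere.  On each of the other parts, $\mu$ has
density $1/w_S\le mL^2/\theta$ with respect to the uniform distribution on
$T\times[t]$.  As $Z\Delta\le1$, we obtain
\begin{equation}\label{eq:local}
        \bbE_\mu\,A_j[x_1]B_j[x_2]\le\theta+\frac{mL^2\Delta}{\theta}\le2\theta .
\end{equation}
Next, fix $S$ and apply Lemma~\ref{lem:count} with $X=T_S$,
$F_j=\widetilde A_j/\sqrt{|S|}$ and $G_j=\widetilde B_j/\sqrt{|S|}$, $j\in S$.  By
the choice of $\pi'$ we may take $\beta=Ld/Z$, and $\sum_j\|G_j\|^2\le Ld$.  Since
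$|T_S|\ge w_Sd^2/K$,
\[
        \Bigl|\bbE_{x\in T_S}\bbE_{j\in S}\,
        \widetilde A_j[x_1]\widetilde B_j[x_2]\Bigr|
        \le\frac{Ld}{\sqrt{Z\,|T_S|}}\le\frac{\theta}{\sqrt{mw_S}} .
\]
Because $\sum_S\sqrt{w_S}\le\sqrt m$, it follows that
$|\bbE_\mu\widetilde A_j[x_1]\widetilde B_j[x_2]|\le\theta$.  When we expand
$A_j[x_1]B_j[x_2]$, the two mixed terms average to zero over each part of $\pi'$.
Hence \eqref{eq:local} gives
\begin{equation}\label{eq:coarse}
        \bbE_\mu\,A_j'[x_1]B_j'[x_2]\le3\theta=\gamma^3 .
\end{equation}

We now turn this into a loss of entropy.  Let $P_j$ and $Q_j$ be the spectral
projections of $A_j'$ and $B_j'$ for the eigenvalues that are at least $\gamma$.
Then
\[
        \gamma P_j\preceq A_j',\qquad \Tr(P_jA_j'/d)\ge1-\gamma,
\]
and similarly for $Q_j$ and $B_j'$.  For $j\in S$, put
\[
        a_j:=\Tr(P_jA_j^\pi/d)=\bbE_{x\in T_S}P_j[x_1],\qquad
        b_j:=\Tr(Q_jB_j^\pi/d)=\bbE_{x\in T_S}Q_j[x_2].
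\]
Using $u+v\le1+uv$ for $u,v\in[0,1]$, and then \eqref{eq:coarse}, we find
\begin{equation}\label{eq:half}
        \bbE_j(a_j+b_j)\le1+\bbE_\mu\,P_j[x_1]Q_j[x_2]\le1+\gamma .
\end{equation}
The average of $A_j'$ over a part of $\pi$ is $A_j^\pi$.  Therefore, by
\eqref{eq:monotone},
\[
\begin{aligned}
        \bbE_j\bigl[H(A_j^\pi/d)-H(A_j'/d)\bigr]
        &=\bbE_j\,D(A_j'/d\,\|\,A_j^\pi/d)\\
        &\ge(1-\gamma)\,\bbE_j\log_2\frac1{a_j}-H_2(\gamma).
\end{aligned}
\]
The same holds for $B$, with $b_j$ in place of $a_j$.  By \eqref{eq:half} and
Jensen's inequality,
\[
        \bbE_j\Bigl[\log_2\frac1{a_j}+\log_2\frac1{b_j}\Bigr]
        \ge2\log_2\frac2{1+\gamma}.
\]
Adding the two entropy estimates proves \eqref{eq:step}.

Start from the partition with one part, and refine as long as $Z(\pi)\le1/\Delta$.
By \eqref{eq:range}, the process stops after at most $(\log_2L)/\phi(\gamma)$
steps, and at that point $1/\Delta<Z(\pi)$.  At each step
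$4Z(\pi')^2\le2^{4Z(\pi)^2}$, so $\log^*(4Z(\pi)^2)$ grows by at most one.  This
gives the stated bound.
\end{proof}

\section{A decomposition inside a cap}

Two vectors in a wide cap may well be orthogonal.  The following lemma finds many
vectors whose inner products are all positive once a spectrally small term is
removed.

\begin{lemma}\label{lem:cap}
Let $0<\eps\le1$, $s=\lceil4/\eps^2\rceil$ and
$1=\lambda_0>\lambda_1>\cdots>\lambda_s>0$.  Let $e$ and $v_y$, $y\in S$, be
finitely many unit vectors of $\mathbb R^d$ with $\ip{v_y}{e}\ge\eps$.  Then there
are an index $0\le k<s$, a set $S'\subset S$ with
$|S'|\ge2^{-1-1/\lambda_k}|S|$, and vectors $h_y\in\mathbb R^d$ of norm at most $1$
such that
\begin{align}
        \ip{v_y}{v_z}&\ge\frac{\eps^2}2+\ip{h_y}{h_z}
        &&\text{for all }y,z\in S',\label{eq:positive}\\
        \Bigl\|\sum_{y\in S'}c_yh_y\Bigr\|^2&\le\lambda_{k+1}|S|\sum_{y\in S'}c_y^2
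        &&\text{for all real }c_y .\label{eq:small}
\end{align}
\end{lemma}

\begin{proof}
Let $w_y$ be the component of $v_y$ orthogonal to $e$.  The operator
$\Sigma=\bbE_{y\in S}\,w_yw_y^{\mathsf T}$ has trace at most $1$.  So for some
$k<s$, its eigenvalues in $(\lambda_{k+1},\lambda_k]$ add up to at most $1/s$.
Write $w_y=f_y+g_y+h_y$, where the three terms are the components of $w_y$ in the
eigenspaces with eigenvalue greater than $\lambda_k$, in
$(\lambda_{k+1},\lambda_k]$, and at most $\lambda_{k+1}$, respectively.  Then
$\sum_{y\in S}h_yh_y^{\mathsf T}\preceq\lambda_{k+1}|S|\,I$, which gives
\eqref{eq:small}.

Since $\bbE_y\|g_y\|^2\le\eps^2/4$, at least half of the indices satisfy
$\|g_y\|^2\le\eps^2/2$.  The vectors $f_y$ lie in a space of dimension at most
$1/\lambda_k$.  Hence a fraction at least $2^{-1/\lambda_k}$ of these indices have
$f_y$ in one closed orthant of that space.  Let $S'$ consist of them.  For
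$y,z\in S'$ we have
\[
        \ip{v_y}{e}\ip{v_z}{e}\ge\eps^2,\qquad
        \ip{f_y}{f_z}\ge0,\qquad \ip{g_y}{g_z}\ge-\eps^2/2,
\]
and \eqref{eq:positive} follows.
\end{proof}

With these sets as blocks, the removal estimate limits the number of large inner
products.

\begin{lemma}\label{lem:pairs}
For every $0<\eps\le1$ there is $d_0$ such that, if $d\ge d_0$ and
$C\subset(S^{d-1})^3$ is reduced, then at most $2\eps d^3$ pairs
$(x,y)\in C\times C$ satisfy $|\ip{x_3}{y_3}|\ge\eps$.
\end{lemma}

\begin{proof}
We first fix the constants.  Let $s=\lceil4/\eps^2\rceil$ and $\lambda_0=1$.  For
$k=0,\ldots,s-1$ in turn, put
\[
        \eta_k=\eps\,2^{-1-1/\lambda_k},\qquad
        K_k=\frac{s}{\eps^3\eta_k},\qquad
        L_k=\frac1{\eps^2\eta_k},
\]
and choose $0<\lambda_{k+1}<\lambda_k$ so small that
\begin{equation}\label{eq:scales}
        4K_kL_k\sqrt{\lambda_{k+1}}/\eps<\delta(K_k,L_k).
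\end{equation}
Let $d\ge d_0:=\lambda_s^{-1/2}$.

Call $x$ and $y$ neighbors if $|\ip{x_3}{y_3}|\ge\eps$, and suppose that there are
more than $2\eps d^3$ ordered pairs of neighbors.  Take a maximal family of
disjoint subsets of $C$, each consisting of $\lceil\eps d\rceil\le d$ neighbors of
a single word.  Let $W$ be their union.  By maximality, every word has fewer than
$\eps d$ neighbors outside $W$.  By \eqref{eq:frame}, every word has at most
$d/\eps^2$ neighbors.  As $|C|\le d^2$, we get
\[
        2\eps d^3<\eps d^3+|W|\,d/\eps^2 .
\]
So $|W|>\eps^3d^2$, and the family has at least $\eps^3d$ members.

Changing the sign of a symbol does not affect \eqref{eq:reduced}.  We may therefore
assume that each member of the family comes with a unit vector $e$ such that
$\ip{y_3}{e}\ge\eps$ for all of its words $y$.  Apply Lemma~\ref{lem:cap} to the
third symbols of each member.  Some index $k$ occurs for $t\ge\eps^3d/s$ members.
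Write $K=K_k$, $L=L_k$, $\lambda=\lambda_{k+1}$ and $r=\lceil\eta_kd\rceil$.  From
each of the $t$ corresponding sets $S'$ keep exactly $r$ words.  Call the resulting
blocks $T_1,\ldots,T_t$, and let $T$ be their union.

We have $|T|=tr\ge d^2/K$.  Taking $v=e$ in \eqref{eq:bessel}, we see that for every
unit vector $u$ and every $j$,
\begin{equation}\label{eq:blockframe}
        \sum_{y\in T_j}\ip{u}{y_i}^2\le\eps^{-2}\qquad(i=1,2).
\end{equation}
So the matrices \eqref{eq:blocks} have eigenvalues at most $d/(r\eps^2)\le L$, and
Lemma~\ref{lem:removal} gives $\Delta\ge\delta(K,L)$.

We now bound $\Delta$ from above.  Put
$\omega=\ip{x_1}{y_1}^2\ip{x_2}{z_2}^2$, and let $\sum^*$ denote summation over
$x\in T$, $j\in[t]$ and $y,z\in T_j$.  By \eqref{eq:reduced},
$\sum^*\omega\,\ip{y_3}{z_3}=|T|$.  Since $\omega\ge0$, \eqref{eq:positive} yields
\begin{equation}\label{eq:split}
        \frac{\eps^2}2\sum\nolimits^*\omega
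        \le|T|-\sum\nolimits^*\omega\,\ip{h_y}{h_z}.
\end{equation}
Let $h_y(l)$ be the $l$-th entry of $h_y$.  The last sum has the form treated in
Lemma~\ref{lem:count}, with $X=T$ and
\[
        F_{jl}=\sum_{y\in T_j}h_y(l)\,y_1y_1^{\mathsf T},\qquad
        G_{jl}=\sum_{z\in T_j}h_z(l)\,z_2z_2^{\mathsf T}.
\]
By \eqref{eq:small}, and by \eqref{eq:frame} applied to the rows of $Y$,
\[
        \sum_{j,l}\ip{F_{jl}}{Y}^2
        =\sum_j\Bigl\|\sum_{y\in T_j}Y[y_1]\,h_y\Bigr\|^2
        \le\lambda d\sum_{y\in T}\|Yy_1\|^2
        \le\lambda d^2\|Y\|^2 .
\]
By \eqref{eq:blockframe},
\[
        \sum_{j,l}\|G_{jl}\|^2
        =\sum_j\sum_{y,z\in T_j}\ip{h_y}{h_z}\ip{y_2}{z_2}^2\le\frac{|T|}{\eps^2}.
\]
Hence the last sum in \eqref{eq:split} has absolute value at most
$|T|\,d\sqrt\lambda/\eps$.  Since $d\sqrt\lambda\ge1$, we conclude that
\[
        \Delta=\frac{d^2}{r\,|T|^2}\sum\nolimits^*\omega
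        \le2\cdot\frac{d^2}{|T|}\cdot\frac{d}{r\eps^2}
        \Bigl(\frac1d+\frac{\sqrt\lambda}\eps\Bigr)
        \le\frac{4KL\sqrt\lambda}{\eps}.
\]
By \eqref{eq:scales} this is less than $\delta(K,L)$, a contradiction.
\end{proof}

\section{Deriving the upper bounds}

We start with the first assertion of Theorem~\ref{thm:main}.  By
\eqref{eq:deleted}, we may assume that $C$ is reduced.  Fix $0<\eps\le1$ and a
coordinate $i$.  By \eqref{eq:frame}, the pairs with $|\ip{x_i}{y_i}|<\eps$
contribute at most $\eps^{p-2}d\,|C|\le\eps^{p-2}d^3$ to the energy.
Lemma~\ref{lem:pairs} applies to every coordinate by symmetry, so for large $d$ the
remaining pairs contribute at most $2\eps d^3$.  Thus
\[
        E_p(C)\le3(\eps^{p-2}+2\eps)\,d^3\qquad\text{for }d\ge d_0(\eps).
\]
Since $p>2$ and $\eps$ is arbitrary, the assertion follows.

\begin{proof}[Proof of Corollary~\ref{cor:caps}]
Partition $C$ into sets $S_j$ with $|\ip{x_3}{e_j}|\ge\eps$ on $S_j$.  Then
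\[
        \sum_{x,y\in S_j}\ip{x_3}{y_3}^4
        =\Bigl\|\sum_{x\in S_j}x_3^{\otimes4}\Bigr\|^2
        \ge\Bigl(\sum_{x\in S_j}\ip{x_3}{e_j}^4\Bigr)^2\ge\eps^8|S_j|^2 .
\]
Summing over $j$ gives $E_4(C)\ge\eps^8|C|^2/(\Lambda d)$, while $E_4(C)=o(d^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:color}]
The $3d$ words deleted in Lemma~\ref{lem:reduce} are negligible, so assume that $C$
is reduced and nonempty.  Within a class the third symbols are pairwise
non-orthogonal.  Hence the first symbols are orthonormal, and so are the second.
In particular a class has at most $d$ words, and we can write $|C|=qd/u$ with
$u\ge1$.  We may suppose that $u\le2^{\log^*d}$, since otherwise the bound holds.

Put $r=\lceil d/(2u)\rceil$.  Cut each class into blocks of size $r$, discarding at
most $r-1$ of its words.  The union $T$ of the blocks has
$|T|\ge qd/(2u)\ge d^2/(2u)$, and the number of blocks is $t\ge|T|/d\ge d/(2u)$.
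Each $A_j$ and $B_j$ is $d/r$ times a projection.  So Lemma~\ref{lem:removal}
applies with $K=L=2u$.

If $x\notin T_j$, then \eqref{eq:reduced} gives $\ip{x_1}{y_1}\ip{x_2}{z_2}=0$ for
all $y,z\in T_j$, and so $A_j[x_1]B_j[x_2]=0$.  Therefore, for large $d$,
\[
        \Delta\le\frac{L^2}t\le\frac{(2u)^3}d\le\frac1{\sqrt d},
        \qquad\text{and hence}\qquad
        \log^*\frac1\Delta\ge\log^*d-1 .
\]
For fixed $\gamma$ we have $\log^*(4Z_0^2)=o(\log^*d)$, because $u\le2^{\log^*d}$.
Lemma~\ref{lem:removal} now gives
\[
        \log_2(2u)\ge(\phi(\gamma)-o(1))\log^*d .
\]
As $\phi(\gamma)\to1$ when $\gamma\to0$, the theorem follows.
\end{proof}

\section{On the exponent}

It remains to construct the codes in the second assertion of
Theorem~\ref{thm:main}.  Let $m$ be the largest power of two with $m^2\le d$, and
let $J=\{1,\ldots,\lfloor m/3\rfloor\}$.  By \cite{Behrend}, there is a set
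$J'\subset J$ of size $m^{1-o(1)}$ with no nontrivial three-term progression.  As
in \cite{RS}, put
\[
        R:=\{(a,a+b,a+2b):a\in J,\ b\in J'\}\subset[m]^3 .
\]
Suppose that $x,y,z\in R$ satisfy $x_1=y_1$, $x_2=z_2$ and $y_3=z_3$.  Their
parameters obey $b_x+b_z=2b_y$, and so $x=y=z$.  Thus $R$, with its letters read as
standard basis vectors $e_1,\ldots,e_m$, is a reduced code of size $m^{2-o(1)}$.
Its energy is $m^{3-o(1)}$ for every $p$.  In particular, the power $d^3$ in the
first assertion of Theorem~\ref{thm:main} cannot be lowered.

For each $\sigma\in R$, let $U_\sigma$ be either the identity or a fixed orthogonal
$m\times m$ matrix with all entries $\pm m^{-1/2}$.  Let $C$ consist of the words
\[
        \bigl(e_{\sigma_1}\otimes e_{\tau_1},\
              e_{\sigma_2}\otimes e_{\tau_2},\
              e_{\sigma_3}\otimes U_\sigma e_{\tau_3}\bigr),
        \qquad\sigma,\tau\in R,
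\]
whose symbols lie in $\mathbb R^{m^2}\subset\mathbb R^d$.  If the product in
\eqref{eq:reduced} is nonzero for three such words, the first tensor factors show
that they have the same $\sigma$.  They then use the same matrix $U_\sigma$, and the
second factors show that they have the same $\tau$.  So $C$ is reduced, and hence
vector trifferent.

There are at least $|R|^2/m-|R|=m^{3-o(1)}$ ordered pairs $\sigma\ne\sigma'$ with
$\sigma_3=\sigma_3'$.  A random choice shows that we can have
$U_\sigma\ne U_{\sigma'}$ for at least half of them.  Each such pair gives $|R|^2$
pairs of words whose third symbols have inner product $\pm m^{-1/2}$.  Consequently
\[
        E_p(C)\ge m^{7-p/2-o(1)}=d^{3+(2-p)/4-o(1)},
\]
which completes the proof of Theorem~\ref{thm:main}.

This example also shows what is missing at $p=2$.  Inner products that tend to zero
can carry a fixed share of the squared inner products in a coordinate, and
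Lemma~\ref{lem:pairs} does not see them.  If vector trifferent codes of length three
and size $\Omega(d^2)$ exist, then in each of the three coordinates almost all of the
Welch sum must come from such inner products.  We do not know whether this can
happen.

\begin{thebibliography}{99}

\bibitem{AFKS}
N.~Alon, E.~Fischer, M.~Krivelevich, and M.~Szegedy,
Efficient testing of large graphs,
\emph{Combinatorica} \textbf{20} (2000), 451--476.

\bibitem{Behrend}
F.~A. Behrend,
On sets of integers which contain no three terms in arithmetical progression,
\emph{Proceedings of the National Academy of Sciences} \textbf{32} (1946), 331--332.

\bibitem{BK}
S.~Bhandari and A.~Khetan,
Vector trifference, arXiv:2510.04079, 2025.

\bibitem{DF}
S.~Della Fiore,
A note on vector trifferent codes over the sphere, arXiv:2608.04256, 2026.

\bibitem{Elias}
P.~Elias,
Zero error capacity under list decoding,
\emph{IEEE Transactions on Information Theory} \textbf{34} (1988), 1070--1074.

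\bibitem{Fox}
J.~Fox,
A new proof of the graph removal lemma,
\emph{Annals of Mathematics} \textbf{174} (2011), 561--579.

\bibitem{FK}
A.~Frieze and R.~Kannan,
Quick approximation to matrices and applications,
\emph{Combinatorica} \textbf{19} (1999), 175--220.

\bibitem{GDLD}
F.~Girardi, S.~Della Fiore, L.~Lami, and M.~Dalai,
Trifferent codes have exponential growth strictly below $3/2$,
arXiv:2612.20309, 2026.

\bibitem{Lindblad}
G.~Lindblad,
Completely positive maps and entropy inequalities,
\emph{Communications in Mathematical Physics} \textbf{40} (1975), 147--151.

\bibitem{Raigorodskii}
A.~M. Raigorodskii,
On the chromatic numbers of spheres in $\mathbb R^n$,
\emph{Combinatorica} \textbf{32} (2012), 111--123.

\bibitem{RS}
I.~Z. Ruzsa and E.~Szemer\'edi,
Triple systems with no six points carrying three triangles,
in \emph{Combinatorics (Keszthely, 1976)}, Vol.~II, North-Holland, 1978, 939--945.

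\bibitem{SG}
C.~Shangguan and G.~Ge,
Separating hash families: a Johnson-type bound and new constructions,
\emph{SIAM Journal on Discrete Mathematics} \textbf{30} (2016), 2243--2264.

\bibitem{Szegedy}
B.~Szegedy,
Limits of kernel operators and the spectral regularity lemma,
\emph{European Journal of Combinatorics} \textbf{32} (2011), 1156--1167.

\end{thebibliography}

\end{document}
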